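# Parallel-Block Construction with Arbitrary Execution Times: An Ω(1/√p)-Approximation for Fixed p and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Parallel-Block Construction* problem, a block builder picks transactions of maximum total reward and runs them on $p$ cores within a time budget, without overlapping any two that conflict. Karmegam, Popa, Kiffer and Fernández Anta obtained the ratio $1-1/e$ for constant $p$ and equal execution times, and $2/3-\delta$ for $p=2$ and execution times in $\{1,2\}$. They left general execution times open.

We determine the approximability of the general case up to an absolute constant. For every fixed $p$, we give a deterministic polynomial-time $\Omega(1/\sqrt p)$-approximation for arbitrary execution times. Unless P = NP, no polynomial-time algorithm improves on this order. More precisely, if the execution times round up to at most $s$ distinct powers of two, both bounds become $\Theta(1/\sqrt{\min\{p,s\}})$.

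We also give two results for restricted execution times. The ratio $1-1/e-\epsilon$ is achievable when $p$ and the ratio of the longest to the shortest execution time are constant. For $p=2$ and execution times in $\{1,2\}$, there is a polynomial-time approximation scheme.

**Keywords and phrases** Block construction, scheduling with conflicts, approximation algorithms, hardness of approximation

## 1 Introduction

A blockchain with a parallel runtime can fit more work into a block, provided that the transactions running together do not compete for the same state. The builder must therefore choose the transactions and their schedule jointly.

When all transactions take equally long, a block is a sequence of independent rounds. Real execution times differ by orders of magnitude, and then this structure disappears. One long transaction restricts thousands of shorter ones, each of which may restrict many that are shorter still. We measure how much harder this nesting makes the problem.

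### 1.1 Problem Overview

An instance of Parallel-Block Construction (PBC) consists of $n$ transactions with execution times, rewards and pairwise conflicts, together with $p$ cores and a budget $B$. The goal is a most rewarding set of transactions that can be completed by time $B$ without preemption.

If $p$ is part of the input, PBC is as hard to approximate as Maximum Clique [10, 13]. We therefore fix $p$ and ask how the best polynomial-time ratio depends on it. With equal execution times, the ratio is at least $1-1/e$ for every $p$ [10, Theorem 9]. With arbitrary execution times, filling one core by a knapsack approximation scheme gives $(1-\epsilon)/p$. We know of no earlier guarantee of better order.

### 1.2 Related Work

**Block construction.** Karmegam, Kiffer and Fernández Anta [9] studied PBC through integer programs and heuristics. The closest work to ours is that of Karmegam, Popa, Kiffer and Fernández Anta [10]. Besides the greedy $(1-1/e)$-approximation, they give a $(2/3-\delta)$-approximation for two cores and lengths in $\{1,2\}$. They ask whether $2/3$ is tight, and what happens for arbitrary and unbounded lengths.

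**Scheduling with conflict graphs.** The same problem has been studied as maximizing the weight of on-time jobs under a conflict graph. For unit jobs, Zinder, Berlińska and Peter [13] solve the two-machine case exactly and derive the ratio $2/p$. For general lengths they give integer programs and heuristics. Even, Halldórsson, Kaplan and Ron [4] minimize the makespan exactly for two machines and lengths in $\{1,2\}$. The idea of treating this case through a matching in an auxiliary graph, which we use in Section 4.2, is theirs.

**Covering problems on trees.** Our rounding follows that of Garg, Konjevod and Ravi [5] for Group Steiner Tree, applied to a path-indexed linear program in the style of Bateni, Charikar and Guruswami [1]. Such rounding loses a factor proportional to the height of the tree (see also [3]), which here would give only order $1/p$. Our reduction borrows the random subtrees of Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [7] and the recursive composition of Halperin and Krauthgamer [8].

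**Budgeted matching.** In Section 4.2 we combine two adjacent matchings by the "gasoline" argument of Berger, Bonifaci, Grandoni and Schäfer [2].

### 1.3 Our Contributions

| $p$ | Tx lengths | Earlier ratio | Result | Reference |
|---|---|---|---|---|
| Constant | Arbitrary | | $C/\sqrt p$ is NP-hard | Theorem 4 |
| Constant | Arbitrary | $(1-\epsilon)/p$ | $\Omega(1/\sqrt p)$ | Theorem 9 |
| Constant | Within a constant factor | $1-1/e$ if all are equal [10] | $1-1/e-\epsilon$ | Theorem 13 |
| 2 | $\{1,2\}$ | $2/3-\delta$ [10] | $1-\epsilon$ | Theorem 14 |

**Table 1** Results for PBC. Here $C$ is an absolute constant and $\epsilon>0$ is any fixed number.

**Hardness for Arbitrary Lengths.** Unless P = NP, the best ratio for fixed $p$ is $O(1/\sqrt p)$. Thus no ratio independent of $p$ survives the removal of the equal-length assumption. The obstacle in proving this is that a builder may omit any transaction, and with it all its conflicts. The transactions that impose constraints must therefore carry reward, and that reward must itself be hard to collect. Our construction gives each transaction several possible places in a tree. The place becomes fixed only when the transaction runs beside a second one from the same group.

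**A Matching Algorithm.** We achieve the ratio $1/(210\lceil\sqrt p\,\rceil)$ for arbitrary lengths. The new step is to relax a random $1/\sqrt p$ fraction of the optimal schedule. This fraction satisfies stronger linear constraints than the full schedule does, and under those constraints tree rounding loses only a constant.

**Better Ratios for Restricted Lengths.** The guarantee of [10, Theorem 9] extends, up to $\epsilon$, to lengths within a constant factor of each other. For two cores and lengths in $\{1,2\}$, we raise $2/3-\delta$ to $1-\epsilon$.

The first two results concern the order of growth in $p$. Their constants are not optimized, and for small $p$ the knapsack bound is numerically better than ours. We do not change the ratio for equal lengths.

### 1.4 Organization of the Paper

Section 2 fixes the model. Section 3 treats arbitrary execution times, with the hardness result in Section 3.1 and the algorithm in Section 3.2. Section 4 treats the two restricted cases, and Section 5 lists open questions.

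## 2 Preliminaries

**Transactions and conflicts.** A transaction $v$ has a positive integer execution time $v.t$, also called its length, and a rational reward $v.reward\ge 0$. Two transactions conflict if one writes a state key that the other accesses. Otherwise they are *compatible*. Any conflict graph can be realized by giving each conflicting pair its own key. A *clique* is a set of pairwise compatible transactions.

▶ **Problem 1** (PBC [10]). *Given $n$ transactions, $p$ cores and an integer $B>0$, with numbers in binary, choose some of the transactions and assign each chosen $v$ a core and a half-open interval $I_v\subseteq[0,B)$ of length $v.t$. Transactions that conflict or share a core must receive disjoint intervals. Maximize the total reward of the chosen transactions.*

We write $OPT$ for the optimum and assume $v.t\le B$ for all $v$.

▶ **Definition 2** (Scale). *The scale of $v$ is the least power of two that is at least $v.t$.*

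**Schedules.** We use three elementary facts.

- Intervals can be assigned to $p$ cores whenever no point lies in more than $p$ of them.
- Rounding all starting times down to integers preserves feasibility.
- A best schedule with a bounded number of transactions can be found in polynomial time. Enumerate the transactions, their cores and their starting order, and start each as soon as its predecessors that conflict with it or share its core have finished.

## 3 Arbitrary Execution Times

### 3.1 Hardness of Approximation for Constant p

We reduce from 3D-Matching. An instance has a ground set $V=V_1\cup V_2\cup V_3$, with disjoint parts of size $R$, and a family $\mathcal S$ of triples, each with one element in every part. A matching is a set of disjoint triples.

▶ **Theorem 3** (Petrank [11]). *There are constants $K\ge2$ and $\gamma\in(0,1)$ such that, for instances in which every element lies in at most $K$ triples, it is NP-hard to distinguish those with a matching of size $R$ (yes-instances) from those in which every matching has size at most $(1-\gamma)R$ (no-instances).*

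▶ **Theorem 4.** *There is an absolute constant $C$ with the following property. For all fixed $p,s\ge1$, unless P = NP, no polynomial-time algorithm achieves the ratio $C/\sqrt{\min\{p,s\}}$ for PBC with $p$ cores and at most $s$ scales. This holds even if $B\le n$ and every reward equals the execution time.*

Set
$$h=\big\lfloor\sqrt{\min\{p,s\}}\big\rfloor,\qquad D=h^2,\qquad Q=D^2K^{2D},\qquad c=\frac{\gamma}{48K^3}.$$
Transactions will have *levels* $1,\dots,D$, grouped into $h$ *bands* of $h$ consecutive levels. We write a level as $d+r$, where $h$ divides $d$ and $1\le r\le h$.

**The tree.** We use a rooted tree of depth $D$. A node $y$ of depth $j-1$ has a child $(y,S,\beta)$ for every $S\in\mathcal S$ and every *label* $\beta$ in a set $C_j$ specified below. Put
$$\pi_j=\prod_{i=1}^j\frac1{R|C_i|},$$
and write $\pi(y)=\pi_j$ if $y$ has depth $j$.

**Probes.** A *probe* of depth $d$ is a random subtree grown from the root. Each of its nodes $y$ of depth less than $d$ draws a uniform element $x\in V$. For every triple $S\ni x$, it then draws a uniform label $\beta$ and receives the child $(y,S,\beta)$. All draws are independent. A probe has at most $K^j$ nodes of depth $j$, and it contains a given node $y$ of depth at most $d$ with probability $\pi(y)$.

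We generate the probe from a uniform *seed* $\omega$ in a finite set $\Omega_d$, and denote it by $\theta(\omega)$. A seed lists one element of $V$ and $K$ labels from $C_{i+1}$ for every word in $[K]^i$, $0\le i<d$. The root reads the entry of the empty word. If a node reads the entry of $w$, its $t$-th child reads the entry of $wt$.

Each node $y$ of depth $d$ lies in $\theta(\omega)$ for exactly $A_d=\pi_d|\Omega_d|$ seeds. Fix a bijection $\iota_y$ from these seeds to $[A_d]$.

**Labels.** Band by band, define
$$C_{d+1}=\mathbb Z_Q\times[A_d]\times\mathbb Z_Q^h,\qquad C_{d+r}=\mathbb Z_Q\quad(2\le r\le h).$$
This is not circular, since $A_d$ depends only on $C_1,\dots,C_d$. The first component of the label of a node is its *key*. The *tag* of a node of depth $d+r$ is the vector in $\mathbb Z_Q^h$ in the label of its ancestor of depth $d+1$. Every node counts as its own ancestor.

**Transactions.** The transactions of level $j=d+r$ are all tuples
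$$u=(\omega;\ x_1,\dots,x_r;\ \kappa_1,\dots,\kappa_r;\ g)\in\Omega_d\times V_1^r\times\mathbb Z_Q^r\times\mathbb Z_Q^h.$$
Their number is $|\Omega_d|R^rQ^{r+h}=1/\pi_j$. Set $B=1/\pi_D$ and $u.t=u.reward=\pi_jB$, so that each level has total reward $B$. Write $\theta(u)=\theta(\omega)$. For a uniform transaction $u$ of level $j$, the subtree $\theta(u)$ is distributed as a probe of depth $d$.

A *route* of $u$ is a tuple $(y_0,S_1,\dots,S_r)$, where $y_0\in\theta(u)$ has depth $d$ and $x_i\in S_i\in\mathcal S$ for all $i$. There are at most $K^D\le Q$ routes. Give them distinct numbers in $\mathbb Z_Q$, in a way that depends only on $(\omega;x_1,\dots,x_r)$.

The route numbered $\nu$ defines a *position* of $u$. This is the node of depth $j$ reached from $y_0$ by the steps
$$\big(S_1,(\kappa_1,\ \iota_{y_0}(\omega),\ g+\nu\mathbf e_r)\big),\quad(S_2,\kappa_2),\quad\dots,\quad(S_r,\kappa_r),$$
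where $\mathbf e_r$ is the $r$-th unit vector. The positions of $u$ therefore have distinct tags, all on the *line* $L(u)=g+\mathbb Z_Q\mathbf e_r$.

**Conflicts.** Transactions of the same level conflict. If $u$ has a smaller level than $v$, they are compatible exactly when some position of $u$ is an ancestor of some position of $v$.

**Size.** For fixed $h$, induction over the bands shows that all $|\Omega_d|$ and $|C_j|$ are polynomial in $R$. Hence the construction takes polynomial time. It uses $D\le s$ distinct lengths, all integers, and $B$ is the number of transactions of level $D$.

▶ **Lemma 5.** *For a yes-instance, $OPT=h^2B$.*

**Proof.** Fix a matching of size $R$. Call a node *planted* if all triples on its path from the root belong to the matching. Every element lies in exactly one triple of the matching. So a probe has exactly one planted node at each depth, and every transaction has exactly one planted position.

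Conversely, a planted node of depth $d+r$ is a position of exactly one transaction. It determines $y_0$, the $S_i$ and the $\kappa_i$. It determines $\omega$ through $\iota_{y_0}$, and $x_i$ as the element of $S_i\cap V_1$. These data fix the route number $\nu$, and the tag then fixes $g$.

Give the root the interval $[0,B)$, and divide the interval of each planted node equally among its planted children. A planted node of depth $j$ receives length $\pi_jB$. Run each transaction of level $j$ on core $j\le D\le p$, in the interval of its planted position. If two transactions overlap, one of these positions is an ancestor of the other, so the transactions are compatible. Thus all transactions are scheduled. ◀

For no-instances, we first analyze one step of a probe and then the whole tree.

▶ **Lemma 6.** *Consider a no-instance and numbers $\alpha_S\in[0,1]$ for $S\in\mathcal S$. For a uniform $x\in V$, let $Y=\prod_{S\ni x}(1-\alpha_S)$, and put $G=1-\sqrt{\mathbb E Y^2}$. Then $\frac1R\sum_S\alpha_S\ge G+2cG^2$.*

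**Proof.** Let $W=1-Y$, $w=\mathbb EW$ and $Z=\sum_{S\ni x}\alpha_S$. Then $Z\ge W$ and $\mathbb EZ=\frac1R\sum_S\alpha_S$. Since $\sqrt{\mathbb EY^2}+\mathbb EY\le2$, we have $\sqrt{\mathbb EY^2}-\mathbb EY\ge\operatorname{Var}(Y)/2$. Hence $0\le G\le w-\operatorname{Var}(W)/2$, and
$$\mathbb EZ-G\ \ge\ \mathbb E\big[(Z-W)+(W-w)^2/2\big].\tag{1}$$

Call a triple *big* if $\alpha_S\ge w/(2K)$. Call an element *bad* unless it lies in exactly one big triple. If $x$ lies in no big triple, then $W\le Z\le w/2$. If it lies in two big triples $S,S'$, then $Z-W\ge\alpha_S\alpha_{S'}$. In both cases the bracket in (1) is at least $w^2/(8K^2)$.

Let $b$ be the number of bad elements. The big triples without bad elements form a matching. An element outside this matching is bad, or shares a triple with a bad element. Thus $3\gamma R\le(2K+1)b$, and at least a $\gamma/(3K)$ fraction of $V$ is bad. So (1) is at least $\gamma w^2/(24K^3)\ge2cG^2$. ◀

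▶ **Lemma 7.** *Consider a no-instance. Let $\mu$ be a nonnegative function on the nodes with $\mu(\mathrm{root})\le1$, such that $\mu(y)$ is at least the sum of $\mu$ over the children of $y$. Call $y$ heavy if $\mu(y)\ge\pi(y)$. For every $k\ge1$, a probe contains $k$ heavy nodes on one path from the root with probability at most $2/(ck)$.*

**Proof.** It suffices to consider probes of depth $D$. Let $\lambda(y)=\mu(y)/\pi(y)$. Given that $y$ is in the probe, let $f_k(y)$ be the probability that no downward path of the probe starting at $y$ contains $k$ heavy nodes. Put $G_k(y)=1-\sqrt{f_k(y)}$ and $a_k=1+c(k-1)$. We prove, from the leaves upwards, that
$$a_kG_k(y)\le\lambda(y)\qquad\text{for all }k\ge1.\tag{2}$$

If $y$ is heavy and $k=1$, then (2) holds because $\lambda(y)\ge1$. In every other case a leaf has $G_k(y)=0$.

For the remaining cases, let $y$ have depth $j-1<D$. Let $k'=k-1\ge1$ if $y$ is heavy, and $k'=k$ otherwise. Let $\alpha_S$ be the average of $G_{k'}(y,S,\beta)$ over $\beta\in C_j$. Independence of the draws and Jensen's inequality give
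$$f_k(y)=\mathbb E_x\prod_{S\ni x}\mathbb E_\beta f_{k'}(y,S,\beta)\ \ge\ \mathbb E_x\prod_{S\ni x}(1-\alpha_S)^2.$$
Write $G=G_k(y)$. It is at most the corresponding quantity in Lemma 6. That lemma and the induction hypothesis yield
$$a_{k'}(G+2cG^2)\ \le\ \frac{a_{k'}}R\sum_S\alpha_S\ \le\ \frac1{R|C_j|}\sum_{S,\beta}\lambda(y,S,\beta)\ \le\ \lambda(y).$$
This proves (2) if $y$ is not heavy.

Suppose that $y$ is heavy. If $a_kG\le1$, then (2) is immediate. Otherwise $a_{k-1}G>a_{k-1}/a_k\ge1/2$, and therefore $\lambda(y)\ge a_{k-1}G+cG=a_kG$.

At the root, (2) gives $1-f_k\le2G_k\le2/a_k\le2/(ck)$. ◀

▶ **Lemma 8.** *For a no-instance, $OPT\le(6+2/c)hB$.*

**Proof.** Fix a feasible schedule.

**Making the schedule nested.** Delete every transaction whose interval has in its interior an endpoint of a scheduled transaction of smaller level. For levels $i<j$, level $i$ has at most $2/\pi_i$ endpoints. Each removes at most one transaction of level $j$, whose reward is $\pi_jB\le\pi_iB/Q$. The total loss is at most $D^2B/Q\le B$.

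From now on we consider only the remaining transactions. If two of them overlap, the interval of the one with smaller level contains the other interval.

**Anchored transactions.** Call $u$ *anchored* if it overlaps a transaction of smaller level in its own band, and fix one such transaction $u'$. Since $u'$ and $u$ are compatible, they have the same entry $\kappa_1$, and their lines intersect. The lines have different directions, so they share exactly one point. This point is the tag of exactly one position of $u$, which we call $y(u)$.

Call a probe *degenerate* if two of its nodes of equal depth have the same key. This has probability at most $DK^{2D}/Q=1/D$. We claim:

> $(*)$ If $u$ is anchored, $v$ belongs to a later band and overlaps $u$, and $\theta(v)$ is not degenerate, then $y(u)\in\theta(v)$.

Indeed, $v$ overlaps both $u$ and $u'$. So $\theta(v)$ contains a position $y$ of $u$ and a position $y'$ of $u'$. Let $d+1$ be the first level of the band of $u$. The ancestors of $y$ and $y'$ of depth $d+1$ both have key $\kappa_1$, so they coincide. Hence $y$ and $y'$ have the same tag. This tag lies on both lines, and so $y=y(u)$.

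**Coherent transactions.** Call an anchored $u$ *coherent* if $y(a)$ is an ancestor of $y(u)$ for every anchored $a$ of smaller level that overlaps $u$. For every other anchored $u$, fix a *witness* $a$ that violates this condition.

A probe contains both $y(u)$ and the node $y(a)$ of its witness with probability at most $\pi(y(u))/Q$. To see this, write $y(a)=(y,S,\beta)$. If the path to $y(u)$ uses the triple $S$ at $y$, it does so with a label other than $\beta$, and no probe contains both nodes. Otherwise the label drawn for $(y,S)$ is independent of the draws along that path, and it equals $\beta$ with probability at most $1/Q$.

Now $\pi(y(u))=u.t/B$, and all lengths sum to $DB$. So a probe contains some such pair with probability at most $D/Q\le1/D$.

**Heavy nodes.** Let $\mu(y)$ be the fraction of $[0,B)$ during which some coherent $u$ is running with $y(u)$ in the subtree of $y$. The nodes of coherent transactions that run together lie on one path from the root. Hence distinct children of a node account for disjoint sets of times, and $\mu$ satisfies the hypotheses of Lemma 7. For every coherent $u$ we have $\mu(y(u))\ge u.t/B=\pi(y(u))$, so $y(u)$ is heavy.

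**Counting the reward.** Call $v$ *deep* if it overlaps at least $h$ anchored transactions of earlier bands. All their intervals contain $I_v$, as do the intervals of any witnesses they have. By $(*)$, one of the following holds for a deep $v$:

- $\theta(v)$ is degenerate;
- $\theta(v)$ contains $y(u)$ and $y(a)$ for some $u$ with witness $a$;
- $\theta(v)$ contains $h$ heavy nodes on one path from the root.

Each condition is a property of the subtree $\theta(v)$, given the fixed schedule. By the two bounds above and Lemma 7, at most a $2/D+2/(ch)$ fraction of all transactions of each level can be deep. Their total reward is at most $2B+2hB/c$.

At any time, at most $3h$ running transactions are not deep. To see this, let $v$ be the one of largest level among them. At most $h$ running transactions belong to the band of $v$. Each earlier band has at most one running transaction that is not anchored. Together, the earlier bands have fewer than $h$ running transactions that are anchored, since $v$ is not deep.

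Rewards equal lengths, so the transactions that are not deep earn at most $3hB$. Adding the deleted and the deep transactions gives at most $3B+3hB+2hB/c\le(6+2/c)hB$. ◀

**Proof of Theorem 4.** By Lemmas 5 and 8, any ratio greater than $(6+2/c)/h$ distinguishes the two cases of Theorem 3. Since $h\ge\frac12\sqrt{\min\{p,s\}}$, we may take $C=13+4/c$. ◀

### 3.2 Ω(1/√p)-Approximation for Constant p

Let $s$ be the number of distinct scales in the input. Only these scales are considered below. Set
$$m=\min\{p,s\},\qquad q=1/\lceil\sqrt m\,\rceil,\qquad k=2/q.$$

**Bundles and profiles.** A *bundle* is a nonempty clique of transactions of one scale, and its *length* is that scale. We describe schedules by trees whose root has length $4B$ and whose other nodes are bundles. The children of a node will run one after another, in the time reserved for that node.

For a node of length $L$, a scale $\ell$ is *large* if $L/(2k)<\ell<L$, and *small* if $\ell\le L/(2k)$. A *profile* $\rho$ for $L$ assigns an integer $\rho(\ell)\ge0$ to every large scale, with $\sum_\ell\ell\rho(\ell)\le L$. It records how many children of each large scale the node has. There are at most $1+\log_2(2k)$ large scales and each $\rho(\ell)<2k$, so the number of profiles is bounded in terms of $p$.

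**States.** A *state* of depth $i$, where $0\le i\le k$, is a sequence
$$\sigma=(\rho_0,U_1,\rho_1,\dots,U_i,\rho_i).$$
Here $U_1,\dots,U_i$ are bundles of strictly decreasing lengths whose union is a clique of size at most $p$. The profile $\rho_0$ is for $4B$, and $\rho_j$ is for the length of $U_j$. Let $\rho_\sigma$ be the last profile, and let $L_\sigma$ be the length it refers to. There are $O_p(n^p)$ states, and they form a forest under extension.

**The linear program.** There is a variable $z(\sigma)\ge0$ for each state. We use three sums of these variables:

- $N(\sigma,\ell)$ sums $z$ over the children of $\sigma$ whose last bundle has length $\ell$.
- $a(\sigma,v)$ sums $z$ over the children of $\sigma$ whose last bundle contains $v$.
- $b(\sigma,v)$ sums $z$ over the states at least two generations below $\sigma$ whose last bundle contains $v$.

Put $x_v=\sum_\sigma a(\sigma,v)$. We maximize $\sum_v x_v\cdot v.reward$, subject to the variables of depth $0$ summing to $1$ and, for all $\sigma$ and $v$,
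$$N(\sigma,\ell)\le\rho_\sigma(\ell)\,z(\sigma)\quad\text{for every large }\ell,\tag{3}$$
$$\sum_{\ell\text{ small}}\ell N(\sigma,\ell)\le\Big(L_\sigma-\sum_{\ell\text{ large}}\ell\rho_\sigma(\ell)\Big)z(\sigma),\tag{4}$$
$$a(\sigma,v)\le z(\sigma),\tag{5}$$
$$b(\sigma,v)\le q\,z(\sigma).\tag{6}$$
The factor $q$ in (6) is what compensates for the height of the tree during rounding.

**Algorithm 1** Approximation for PBC with arbitrary execution times

1. Compute an optimal solution $z$ of the linear program. Denote its value by $LP$.
2. Create a root, and give it the depth-$0$ state $\sigma$ with probability $z(\sigma)$.
3. At every created node, with state $\sigma$, open $n_\ell=\lceil N(\sigma,\ell)/z(\sigma)\rceil$ *slots* for each scale $\ell$. Fill the slots independently. A slot of scale $\ell$ receives a node with state $\sigma'$ with probability $z(\sigma')/(n_\ell z(\sigma))$, for each child $\sigma'$ of $\sigma$ with $L_{\sigma'}=\ell$. With the remaining probability it stays empty. A new node *holds* the last bundle of its state.
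4. Convert the resulting tree into a schedule by Lemma 12.

▶ **Theorem 9.** *For every fixed $p$, Algorithm 1 can be made deterministic and polynomial-time. On any instance with $s$ scales, it then returns a feasible schedule of reward at least*
$$\frac{OPT}{210\,\big\lceil\sqrt{\min\{p,s\}}\,\big\rceil}.$$

The proof rests on three lemmas.

▶ **Lemma 10.** $LP\ge q\cdot OPT/2$.

**Proof.** **A tree for the optimum.** Fix an optimal schedule. A transaction $v$ of scale $\ell$ has $v.t>\ell/2$. So $I_v$ contains an interval $[i\ell/4,(i+1)\ell/4)$ with $i$ an integer. Choose one, and let $J_v=[i\ell,(i+1)\ell)\subseteq[0,4B)$.

Any two intervals $J_v$ are disjoint or nested. If several of them share a point, so do the corresponding intervals $I_v$. Group the transactions with equal $J_v$ into bundles, and order the bundles by inclusion under a root of length $4B$.

In this tree, lengths strictly decrease downwards, and the lengths of the children of a node sum to at most its own length. The bundles on a path from the root together form a clique of size at most $p$. In particular, the depth is at most $m$.

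**Sampling.** Keep each bundle independently with probability $q$. Attach every kept bundle to its nearest kept proper ancestor, or to the root if there is none. Then delete all nodes of depth greater than $k$. The properties above are preserved.

A bundle has at most $qm\le k/2$ kept bundles above it in expectation. By Markov's inequality it has fewer than $k$ with probability at least $1/2$, independently of its own coin. So each bundle survives with probability at least $q/2$.

**Feasibility.** A surviving node defines a state, namely the bundles on its path from the root together with the actual profiles of the nodes on that path. Let $z(\sigma)$ be the probability that $\sigma$ occurs. The objective is then the expected surviving reward, which is at least $q\cdot OPT/2$.

Exactly one state of depth $0$ occurs. Constraints (3)–(5) hold for the indicator variables of every outcome, so they hold in expectation.

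For (6), we may assume $b(\sigma,v)>0$. Let $U$ be the bundle containing $v$. Let $\mathcal E$ be the event that $\sigma$ occurs and that some kept bundle lies strictly between the last node of $\sigma$ and $U$ in the original tree. When such a bundle is kept, the coin of $U$ does not affect the children of any node of $\sigma$. Thus $\mathcal E$ is independent of that coin, and
$$b(\sigma,v)\le\Pr[\mathcal E\text{ and }U\text{ is kept}]=q\Pr[\mathcal E]\le q\,z(\sigma).\qquad◀$$

Let $X_v$ be the number of nodes created by Algorithm 1 that hold a bundle containing $v$. Define
$$\Phi=\sum_v\Big(\frac{2X_v}5-\frac{X_v^2}{25}\Big)\,v.reward.$$

▶ **Lemma 11.** *The transactions with $X_v>0$ have total reward at least $\Phi$, and $\mathbb E\Phi\ge LP/5$.*

**Proof.** The coefficient of $v.reward$ equals $1-(1-X_v/5)^2$. It is at most $1$, and it vanishes when $X_v=0$. This proves the first claim.

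By (5), all descendants of a state with $z(\sigma)=0$ also have value $0$, so we ignore such states. By induction on depth, the expected number of nodes with state $\sigma$ is $z(\sigma)$. Likewise, below a node with state $\sigma$, the expected number of nodes with a given descendant state $\sigma'$ is $z(\sigma')/z(\sigma)$. In particular, $\mathbb EX_v=x_v$.

The bundles of a state are disjoint. Hence two nodes holding $v$ descend from different slots of their lowest common ancestor. These slots are independent given the state of that ancestor, so
$$\mathbb E[X_v(X_v-1)]\le\sum_\sigma\frac{\big(a(\sigma,v)+b(\sigma,v)\big)^2}{z(\sigma)}\le\sum_\sigma\big((1+2q)\,a(\sigma,v)+q\,b(\sigma,v)\big).$$
The second inequality uses (5) and (6).

A state has at most $k-1$ ancestors that are two or more generations above it. Thus $\sum_\sigma b(\sigma,v)\le(k-1)x_v$. Since $qk=2$, the right-hand side above is at most $(3+q)x_v\le4x_v$. Therefore $\mathbb EX_v^2\le5x_v$, and the expected coefficient of $v.reward$ is at least $x_v/5$. ◀

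▶ **Lemma 12.** *From any tree created by Algorithm 1, one can compute in polynomial time a feasible schedule with at least $1/21$ of the reward of the transactions with $X_v>0$.*

**Proof.** Consider a node with state $\sigma$ and length $L$. For large $\ell$, constraint (3) and integrality of the profile give $n_\ell\le\rho_\sigma(\ell)$. Each small $n_\ell$ is rounded up by less than one. The small scales are distinct powers of two of size at most $L/(2k)$, so they sum to at most $L/k$. By (4), the slots of the node have total length at most $(1+1/k)L$.

Give each node of depth $i$ and length $L$ a time window of length $(1+1/k)^{k-i}L$. The windows of its children fit side by side inside it. The window of the root has length at most $4eB<11B$.

Start each transaction with $X_v>0$ at the beginning of the window of one node that holds it. Transactions running at the same time belong to one path from the root, so they form a clique of size at most $p$. This gives a valid schedule within $[0,11B)$.

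Every transaction either lies inside one of the $11$ intervals $[iB,(i+1)B)$, or has one of the $10$ points $B,2B,\dots,10B$ in its interior. The transactions inside one such interval form a feasible block. Those crossing one such point form a clique of size at most $p$, and they form a feasible block when all are started at time $0$. Return the best of these $21$ blocks. ◀

**Proof of Theorem 9.** **Running time.** The linear program has $O_p(n^p)$ variables and polynomial encoding length. By (5), $N(\sigma,\ell)\le\sum_va(\sigma,v)\le nz(\sigma)$. So each node opens at most $n^2$ slots, and the tree has $n^{O(k)}$ nodes.

**Derandomization.** Make the choices in Steps 2 and 3 one at a time, always maximizing the conditional expectation of $\Phi$. Once the root has a state, each $X_v$ is a known integer plus independent contributions from the slots not yet decided. The first two moments of a slot's contribution can be computed bottom-up over the forest of states. Thus the conditional expectations are computable in polynomial time, and the final tree has $\Phi\ge LP/5$.

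**Approximation ratio.** By Lemmas 10–12, the reward is at least $\frac1{21}\cdot\frac15\cdot\frac q2\cdot OPT=q\cdot OPT/210$. ◀

## 4 Restricted Execution Times

### 4.1 (1 − 1/e − ε)-Approximation for Constant p and Comparable Lengths

The lengths in Theorem 4 differ by factors that grow with the instance. Without such gaps, the greedy algorithm of [10] can be run with short schedules in place of rounds. Let $t_{\min}$ and $t_{\max}$ be the shortest and longest execution times.

▶ **Theorem 13.** *For fixed $p$, $\Delta\ge1$ and $\epsilon\in(0,1)$, PBC restricted to $t_{\max}\le\Delta t_{\min}$ has a deterministic polynomial-time $(1-1/e-\epsilon)$-approximation.*

**Proof.** If $B\ge nt_{\max}$, run all transactions one after another. Otherwise let $R=\max\{1,\lfloor\epsilon B/t_{\max}\rfloor\}\le n$ and $L=B/R$. Then $L\le2t_{\max}/\epsilon$, so a schedule of makespan at most $L$ has at most $2p\Delta/\epsilon$ transactions. Repeat $R$ times: find by enumeration a best such schedule among the unused transactions, and append it to the block.

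If $R=1$, the result is optimal. Otherwise $L\ge t_{\max}/\epsilon$. Wrap an optimal schedule around a circle of length $B$, and cut the circle into $R$ arcs of length $L$ at a uniformly random offset. Each transaction is cut with probability at most $\epsilon$. So there are $R$ schedules of makespan at most $L$, on disjoint sets of transactions, with total reward $F\ge(1-\epsilon)OPT$.

If the algorithm has collected reward $A$ so far, the unused transactions of one of these schedules are worth at least $(F-A)/R$. After $R$ steps, the algorithm therefore has at least $(1-(1-1/R)^R)F\ge(1-1/e-\epsilon)OPT$. ◀

### 4.2 (1 − ε)-Approximation for p = 2 and Lengths in {1, 2}

▶ **Theorem 14.** *For $p=2$ and execution times in $\{1,2\}$, a feasible schedule of reward at least $\big(1-\frac3{B+1}\big)OPT$ can be computed in deterministic polynomial time. Consequently, this case has a polynomial-time approximation scheme.*

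**The auxiliary graph.** A transaction of length $1$ has one vertex, and a transaction $v$ of length $2$ has two vertices $v^0,v^1$. We call these vertices *units*. There are two kinds of edges.

- *Work edges* have cost $0$. Compatible transactions $u,v$ that both have length $2$ are joined by $u^0v^0$ and $u^1v^1$. For any other compatible pair, every unit of one is joined to every unit of the other. Each unit is also joined to a private leaf.
- Each transaction has one *rejection edge*, whose cost is its reward. For length $2$ this edge is $v^0v^1$. For length $1$ it joins the unit to a second private leaf.

A matching is *full* if it covers all units. Its *time* is its number of work edges. Let $W$ be the total reward of all transactions.

▶ **Lemma 15.** *Some full matching has time at most $B$ and cost $W-OPT$. Conversely, a full matching of time $b$ and cost $w$ can be converted in polynomial time into a schedule with integer starting times, makespan $b$ and reward $W-w$.*

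**Proof.** *(⇒)* Take an optimal schedule with integer starting times. During $[i,i+1)$, represent a running transaction $v$ of length $2$ by $v^{i\bmod2}$. Every such interval in which something runs gives a work edge, which leads to a leaf if only one transaction runs. Add the rejection edges of the unscheduled transactions.

*(⇐)* Identify the units of each transaction that is not rejected. The work edges of the matching then form paths and cycles, in which the degree of each transaction equals its length.

For a path, give its edges consecutive unit intervals, and run each transaction during the intervals of its edges.

A cycle contains only transactions of length $2$. The superscripts of its edges alternate, so it has an even number $2j$ of edges, possibly with $j=1$. Taking every second edge splits its transactions into $j$ compatible pairs, which run in total time $2j$.

Concatenating the schedules of all components proves the claim. ◀

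▶ **Lemma 16.** *A full matching of time at most $B+2$ and cost at most $W-OPT$ can be found in polynomial time.*

**Proof.** The convex hull of the full matchings is a face of the matching polytope. Minimize cost over this face subject to time at most $B$. By Lemma 15, the value is at most $W-OPT$. The matching polytope has a polynomial-time separation algorithm. Hence an optimal vertex can be computed in polynomial time, together with its expression as a convex combination of matchings [6, 12].

If this vertex is a matching, we are done. Otherwise it equals $(1-\alpha)M_1+\alpha M_2$ for adjacent full matchings $M_1,M_2$. Its time is exactly $B$, and $\mathrm{time}(M_1)<B<\mathrm{time}(M_2)$. The symmetric difference of $M_1$ and $M_2$ is a single path or cycle, since otherwise exchanging one component would give two other full matchings with the same midpoint.

List the edges of this path or cycle in order, and regard the list as cyclic. Toggling the $i$-th edge in $M_1$ changes the time by some $\delta_i\in\{-1,0,1\}$ and the cost by some $\eta_i$. Put $\lambda=\sum_i\eta_i/\sum_i\delta_i$. The numbers $\eta_i-\lambda\delta_i$ sum to zero. Restart the list just after a maximum prefix sum of these numbers, so that all their prefix sums become nonpositive.

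Toggle edges in this order until the time first equals $B$. The time has then grown by $\alpha\sum_i\delta_i$. So the cost has changed by at most $\lambda\alpha\sum_i\delta_i=\alpha\sum_i\eta_i$, and it is at most the value of the linear program.

Every unit still has degree $1$, except for at most two units at the ends of the toggled stretch, which have degree $0$ or $2$. While some unit has degree $2$, delete one of its edges. At most two units are then uncovered. Match them to their private leaves by work edges. The cost does not increase, and the time is at most $B+2$. ◀

**Proof of Theorem 14.** Lemmas 15 and 16 give a schedule of makespan at most $B+2$ and reward at least $OPT$. Each transaction meets at most three of the $B+1$ windows $[i,i+2)$, $0\le i\le B$. So for some window, the transactions meeting it carry at most a $3/(B+1)$ fraction of the reward. Delete them and start all later transactions two time units earlier. The result is feasible and has the stated reward.

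If $B+1\ge3/\epsilon$, this is a $(1-\epsilon)$-approximation. Otherwise every feasible schedule has fewer than $6/\epsilon$ transactions, and enumeration finds an optimal one. ◀

## 5 Conclusions and Future Work

Assuming P ≠ NP, the best polynomial-time ratio for PBC with a fixed number $p$ of cores and at most $s$ scales is $\Theta(1/\sqrt{\min\{p,s\}})$. A ratio independent of $p$ is therefore possible for a bounded number of scales, and impossible for unrestricted execution times.

**Future work.** The constants in Theorems 4 and 9 are far apart, and the best ratio for small $p$ with arbitrary lengths remains unknown. It would also be useful to obtain Theorem 9 with a running time whose exponent does not depend on $p$. Finally, Theorem 14 does not decide whether the case of two cores and lengths in $\{1,2\}$ can be solved exactly in polynomial time.
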